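# A DISTRIBUTION-FREE EXPANSION, TO ALL ORDERS, OF THE SUBSAMPLE BOOTSTRAP DISTRIBUTION OF A MEAN

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall and Jing (1998) gave a one-term stochastic expansion of the $m$ out of $n$ bootstrap distribution of a heavy-tailed mean. They assumed normal attraction to a symmetric stable law, Cramér's condition, an Edgeworth expansion, and restrictions on the growth of $m$. We show that, when written in terms of the exact distribution of the sum, the expansion needs none of these assumptions and continues to all orders. For independent, identically distributed real data and all $m\le n$, the expected error after $k$ correction terms is at most $C_k(m/n)^{(k+1)/2}$ in the uniform metric. The constant does not depend on the sampling distribution. Under normal attraction to a symmetric stable law, with $m\to\infty$ and $m/n\to0$, this order is exact for every $k$. The proof also gives a distribution-free bound for the effect of tied summands on the law of a sum.

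*Key words and phrases:* Bootstrap, convergence rate, convolution power, heavy tails, Kolmogorov distance, stable law, ties, von Mises expansion.

## 1. Introduction

The ordinary bootstrap is inconsistent for the mean of data attracted to a non-normal stable law (Athreya (1987)). The standard remedy is to draw resamples whose size, $m$, is much smaller than the sample size, $n$. Hall and Jing (1998, Theorem 2.2) described the error of this subsample bootstrap. Apart from a shift caused by centring, its main component is a linear statistic of size $(m/n)^{1/2}$.

Their proof is by Fourier inversion about a stable limit. It requires that limit to be symmetric, with exponent $\alpha\ne1$ and norming constants $n^{1/\alpha}$. It also requires Cramér's condition and an Edgeworth expansion, and it stops at the linear term. Yet the subsample bootstrap is most often recommended when little is known about the sampling distribution.

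In this paper we show that the expansion is a property of all sums of independent, identically distributed real random variables. We give every term, and bound the remainder after $k$ correction terms by a constant multiple of $(m/n)^{(k+1)/2}$, in expectation and uniformly in the argument. The constant depends only on $k$. The sampling distribution may be skew or lattice, may lie in no domain of attraction, and may change with $n$. We also show that the bound cannot be improved even under the stable-law assumption of Hall and Jing. Like theirs, our results concern the non-Studentized mean.

The main obstacle is that a resample contains about $m^2/(2n)$ tied pairs. For sampling without replacement there are no such ties, and an error of order $(m/n)^{1/2}$ holds for general statistics (Politis and Romano (1994), Bickel, Götze and van Zwet (1997)). For sampling with replacement, the general theory of the latter paper asks either that $m^2/n\to0$ or that the statistic be insensitive to ties. Bobkov (2004, Proposition 4.1) proved that the characteristic functions of the sum under the two schemes differ by at most $6m/n$. However, a uniform bound on characteristic functions does not in general yield one on distribution functions. For convolution powers of symmetric laws, difficulties of this kind were overcome by Arak's method of triangular functions; see Arak (1980), Arak and Zaitsev (1988) and Götze and Zaitsev (2018). We use a different and more elementary argument.

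First-order theory for bootstrapped sums is given by Arcones and Giné (1989) and surveyed by Csörgő and Rosalsky (2003). Limit laws for triangular arrays, and outside domains of attraction, are studied by del Barrio, Janssen and Matrán (2009) and del Barrio, Janssen and Pauly (2013). Bickel and Sakov (2008) discuss the choice of $m$, and Cornea-Madeira and Davidson (2015) propose a parametric alternative. We know of no earlier expansion of the bootstrap distribution function of a sum that holds uniformly over all sampling distributions.

The results are stated in Section 2 and proved in Section 3.

## 2. Main Results

### 2.1. Introduction and summary

Let $Y_1,Y_2,\ldots$ be independent, with an arbitrary common distribution $P$ on the real line. Write $\delta_y$ for the unit mass at $y$, and for $1\le m\le n$ put
$$\widehat P=n^{-1}\sum_{i\le n}\delta_{Y_i},\qquad \Delta=\widehat P-P,\qquad \rho=m/n .$$
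Products and powers of measures are always convolutions. For a finite signed measure $\nu$, let $\|\nu\|=\sup_x|\nu(-\infty,x]|$, and let $\nu_{[c]}$ be the image of $\nu$ under $y\mapsto cy$. If $\nu$ is random, put $\|\nu\|_p=(E\|\nu\|^p)^{1/p}$.

Given the data, the sum of a resample $Y_1^*,\ldots,Y_m^*$ drawn with replacement has law $\widehat P^m$. The terms and remainders of its von Mises (1947) expansion are
$$L_j=\binom mj\Delta^jP^{m-j},\qquad R_k=\widehat P^m-P^m-\sum_{j=1}^kL_j,$$
where $L_j=0$ for $j>m$.

To pass from sums to means, take any constants $a_m>0$ and $\mu$, and any statistic $\hat\mu$. Let $G_m$ be the distribution function of $a_m^{-1}\sum_{i\le m}(Y_i-\mu)$, and $\widehat G_m$ the conditional distribution function of $a_m^{-1}\sum_{i\le m}(Y_i^*-\hat\mu)$. Define $W=m(\hat\mu-\mu)/a_m$ and $M_{mj}(x)=L_j(-\infty,a_mx+m\mu]$. A change of variable gives the identity
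$$\sup_x\Big|\widehat G_m(x)-G_m(x+W)-\sum_{j=1}^kM_{mj}(x+W)\Big|=\|R_k\|. \tag{2.1}$$
Thus a bound for $R_k$ covers every choice of centring and norming.

Our main result, Theorem 2.2 in subsection 2.4, implies that $E\|R_k\|\le C_k\rho^{(k+1)/2}$. Subsection 2.2 draws some consequences, and subsection 2.3 treats the effect of ties.

### 2.2. Practical implications

Taking $k=0$ and $k=1$, and noting that $EL_1=0$, we obtain
$$\sup_PE\|\widehat P^m-P^m\|\le C_0(m/n)^{1/2},\qquad \sup_P\|E\widehat P^m-P^m\|\le C_1m/n. \tag{2.2}$$
So, as an estimator of the law of a sum of $m$ observations, the bootstrap is consistent uniformly in $P$ whenever $m/n\to0$. Its bias is $O(m/n)$, whereas bounding the bias by the probability of a tie gives only $O(m^2/n)$.

By (2.1), any part of $\widehat G_m-G_m$ of larger order than $\rho^{1/2}$ is due to the shift $W$. This can sometimes be removed. Suppose that $a_m$ is known and that $\sup|G_m-H|=O(m^{-\beta})$, where $\beta>0$ and $H$ is a symmetric stable distribution function. Let $\hat x$ be a median of $\widehat G_m$, and let $m\to\infty$ and $\rho\to0$. Then
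$$\epsilon\equiv\sup_x|\widehat G_m(x)-H(x+W)|=O_p(\rho^{1/2}+m^{-\beta}),$$
and $|H(\hat x+W)-\frac12|\le\epsilon$. The density of $H$ is bounded, continuous and positive at zero. Hence $\hat x+W=O_p(\rho^{1/2}+m^{-\beta})$, and
$$\sup_x|\widehat G_m(x+\hat x)-G_n(x)|=O_p(\rho^{1/2}+m^{-\beta}).$$

In the main example of Hall and Jing (1998), $1<\alpha<2$ and $\beta=(2/\alpha)-1$. There the choice $m\asymp n^{\alpha/(4-\alpha)}$ gives the rate $n^{-(2-\alpha)/(4-\alpha)}$. This is faster than their optimal rate for the mean-centred bootstrap, $n^{-(\alpha-1)(2-\alpha)/\alpha}$, though still slower than that of their asymptotic approximation.

### 2.3. Properties of the unconditional distribution

If one observation is drawn $d$ times, a factor $P^d$ in the unconditional law of the resample sum is replaced by $P_{[d]}$. Our first theorem bounds the effect of such replacements, and of their interactions.

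**Theorem 2.1.** *Let $d_1,\ldots,d_\ell$ be positive integers with sum $h$. There is a constant $C$, depending only on these integers, such that for every distribution $P$ and every integer $r\ge h$,*
$$\Big\|P^{r-h}\prod_{j=1}^\ell(P_{[d_j]}-P^{d_j})\Big\|\le Cr^{-\ell}.$$

**Remark 2.1. Relation to Arak's inequality**

In particular $\|P_{[2]}P^{r-2}-P^r\|\le C/r$. This resembles the inequality $\|P^{r+1}-P^r\|\le C/r$ for distributions with a nonnegative characteristic function (Arak and Zaitsev (1988), Chapter V). Theorem 2.1 needs neither symmetry nor centring.

**Remark 2.2. Expansion of the bias**

We have $E\Delta^2=n^{-1}(P_{[2]}-P^2)$ and $E\Delta^3=n^{-2}\{(P_{[3]}-P^3)-3(P_{[2]}-P^2)P\}$. Theorem 2.1 therefore gives $\|EL_3\|\le C\rho^2$. By the case $k=3$ of Theorem 2.2 below, for $2\le m\le n$ and an absolute constant $C$,
$$\Big\|E\widehat P^m-P^m-n^{-1}\binom m2(P_{[2]}-P^2)P^{m-2}\Big\|\le C(m/n)^2 .$$

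### 2.4. Properties of the conditional distribution

**Theorem 2.2.** *For each integer $k\ge0$ there is a constant $C_k$ such that, for every distribution $P$ on the real line, all $1\le m\le n$ and all $1\le p\le n/m$,*
$$\|R_k\|_p\le C_k(pm/n)^{(k+1)/2} \tag{2.3}$$
*and*
$$\Pr\{\|R_k\|>eC_k(pm/n)^{(k+1)/2}\}\le e^{-p}. \tag{2.4}$$
*If $m=m(n)$ satisfies $mn^{-1}\log n\to0$, then with probability one, uniformly in $x$,*
$$\widehat G_m(x)=G_m(x+W)+\sum_{j=1}^kM_{mj}(x+W)+O\{(mn^{-1}\log n)^{(k+1)/2}\}. \tag{2.5}$$

The exponent in (2.3) is exact in the setting of heavy-tailed means.

**Theorem 2.3.** *Suppose that, for some $\mu$, the characteristic function $\psi$ of $Y_1-\mu$ satisfies $1-\psi(t)\sim a|t|^\alpha$ as $t\to0$, where $a>0$ and $0<\alpha\le2$. Then for each $k\ge0$ there is $c>0$, depending on $P$ and $k$, such that*
$$E\|R_k\|\ge c\,(m/n)^{(k+1)/2}\qquad\text{whenever } c^{-1}\le m\le cn.$$

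**Remark 2.3. Comparison with the expansion of Hall and Jing**

Let $G_m^-$ be the distribution function of $a_m^{-1}\sum_{i<m}(Y_i-\mu)$. The linear term in (2.1) is
$$M_{m1}(x)=\frac mn\sum_{i=1}^n\big[G_m^-\{x-a_m^{-1}(Y_i-\mu)\}-G_m(x)\big].$$

Hall and Jing take $a_m=m^{1/\alpha}$. They put $\mu=\hat\mu=0$ if $\alpha<1$, and $\mu=EY_1$, $\hat\mu=\bar Y$ if $1<\alpha<2$. They assume the condition of Theorem 2.3, Cramér's condition, and a Fourier form of an Edgeworth expansion $G_m=H_m+o(\eta_m)$. They also assume that $mn^{-1}(\log n)^2+m^{-\epsilon}\log n\to0$ for all $\epsilon>0$. Their conclusion, in probability, is
$$\widehat G_m(x)=H_m(x+W)+M_m(x)+o_p(\eta_m)+O_p\{\rho^\theta+(mn)^{-1/2}\}.$$
Here $M_m$ is the analogue of $M_{m1}$ built from $H_m$, and $\theta$ equals $1$ for $\alpha<1$ and $2-(2/\alpha)$ for $\alpha>1$.

The case $k=1$ of Theorem 2.2 has the single remainder $O_p(\rho)$. Part of this difference comes from the form of the expansion. The terms in $\eta_m$ and $(mn)^{-1/2}$ are the cost of using $H_m$. The exponent $2-(2/\alpha)$ is the cost of not shifting $M_m$, and their estimate (4.17) would avoid it if the shift were kept. The substantive gains are that all the assumptions are removed, that the bound holds in finite samples uniformly in $P$, and that it extends, with the exact exponent, to every $k$.

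## 3. Proofs

**Proof of Theorems 2.1 and 2.2.** Write $\|\nu\|_{TV}$ for total variation. We often use the inequality $\|\nu_1\nu_2\|\le\|\nu_1\|\,\|\nu_2\|_{TV}$. In particular, convolution with a probability measure does not increase $\|\cdot\|$. Put $(n)_v=n(n-1)\cdots(n-v+1)$.

Consider polynomials in commuting indeterminates $X_1,X_2,\ldots$, whose coefficients are nonrandom finite signed measures. The symbol $X_c$ stands for an observation used $c$ times. On polynomials of degree at most $n$, define a linear map $U$ by $U(\nu)=\nu$ and
$$U(\nu X_{c_1}\cdots X_{c_v})=\nu\,\frac1{(n)_v}\sum\delta_{c_1Y_{i_1}+\cdots+c_vY_{i_v}},$$
where the sum is over distinct $i_1,\ldots,i_v\le n$. For positive integers $b$ and $c$ put
$$A_c(b)=X_c^b-P_{[c]}^b,\qquad B_c(b)=P_{[c]}^b-P^{cb}.$$
For a block of $b$ observations, the first represents sampling error and the second the effect of ties.

A *word* is a list $w=(c_1,\ldots,c_q;d_1,\ldots,d_u)$ of positive integers, with $q,u\ge0$. Its length is $\ell=q+u$, and its weight is $h=\sum c_i+\sum d_j$. Fix an integer $r\le n$. For $\ell\ge1$ and integers $1\le b\le r/h$, define
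$$T_w(b)=P^{r-hb}\;U\Big\{\prod_{i=1}^qA_{c_i}(b)\Big\}\prod_{j=1}^uB_{d_j}(b).$$
Throughout this proof, constants $C$ depend only on $k$ or on the word concerned.

**Lemma 3.1.** *If $1\le p\le n/r$ and $\kappa=(pr/n)^{1/2}$, then $\|T_w(b)\|_p\le C\kappa^q(b/r)^\ell$.*

There are five steps. Step (a) deduces the theorems from Lemma 3.1. Step (b) deduces that lemma from a cruder bound, which loses a fixed power of $r/b$. Steps (c)–(e) prove the cruder bound.

*Step (a). Reduction to Lemma 3.1.*

Theorem 2.1 is the case $q=0$, $b=p=1$, $n=r$ of the lemma. For Theorem 2.2 we first show that, for $1\le k\le r\le n$ and $1\le p\le n/r$,
$$\|\Delta^kP^{r-k}\|_p\le C(\kappa/r)^k=C\{p/(nr)\}^{k/2}. \tag{3.1}$$

Write $\Delta^k=n^{-k}\sum_{i_1,\ldots,i_k}\prod_j(\delta_{Y_{i_j}}-P)$. Group the terms by the partition of $\{1,\ldots,k\}$ that records which indices coincide. Subtracting the binomial expansion of $(P-P)^a=0$ from that of $(\delta_y-P)^a$ gives
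$$(\delta_y-P)^a=\sum_{c=1}^a\binom ac(-1)^{a-c}(\delta_{cy}-P^c)P^{a-c}.$$
Hence a partition with cells of sizes $a_1,\ldots,a_\ell$ contributes
$$\frac{(n)_\ell}{n^k}\,U\Big[\prod_{j=1}^\ell\sum_{c=1}^{a_j}\binom{a_j}c(-1)^{a_j-c}\{A_c(1)+B_c(1)\}P^{a_j-c}\Big]$$
to $\Delta^k$.

Suppose that $q_1$ of the cells are singletons. Since $B_1(1)=0$, each of these gives the factor $A_1(1)$. After multiplication by $P^{r-k}$, the contribution is therefore $(n)_\ell n^{-k}$ times a fixed linear combination of measures $T_w(1)$, in which $w$ has length $\ell$, weight at most $k$, and $q\ge q_1$. Now $r/n\le\kappa^2\le1$, and $k\ge q_1+2(\ell-q_1)$. By Lemma 3.1 the contribution has $\|\cdot\|_p$ norm at most
$$Cn^{\ell-k}r^{-\ell}\kappa^{q_1}\le Cr^{-k}\kappa^{2(k-\ell)+q_1}\le C(\kappa/r)^k .$$
This proves (3.1).

Next expand $(P+\Delta)^m$ as an ordered product. The terms with more than $k$ factors $\Delta$ add up to $R_k$. Classifying them by the position $r$ of the $(k+1)$th such factor, we find that
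$$R_k=\sum_{r=k+1}^m\binom{r-1}k\Delta^{k+1}P^{r-k-1}\widehat P^{m-r}.$$
Since $\widehat P^{m-r}$ is a probability measure and $p\le n/m\le n/r$, (3.1) yields
$$\|R_k\|_p\le C(p/n)^{(k+1)/2}\sum_{r\le m}r^{(k-1)/2}\le C(pm/n)^{(k+1)/2}.$$
This is (2.3), and Markov's inequality gives (2.4). Result (2.5) follows from (2.1), from (2.4) with $p=2\log n$, and from the Borel–Cantelli lemma.

*Step (b). Proof of Lemma 3.1.*

For a distribution $F$, a word $w$ and an integer $s\ge1$, put
$$\Gamma=F^{s-1}\prod_{j=1}^u(F_{[d_j]}-F^{d_j}).$$
The following bound is proved in Step (c).

**Lemma 3.2.** *Let $\widehat F_1,\ldots,\widehat F_q$ be the empirical distributions of independent samples of size $N$ from $F$. For all $p\ge1$,*
$$\Big\|\Gamma\prod_{i=1}^q(\widehat F_i-F)_{[c_i]}\Big\|_p\le Cs^{(7/2)-u}\Big(\frac p{Ns}+\frac{p^2}{N^2}\Big)^{q/2}.$$

Let $\mathcal S(\gamma)$ be the assertion that each word of positive length admits a constant $C$ for which
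$$\|T_w(b)\|_p\le C\kappa^q(b/r)^{\ell-\gamma}$$
for all $P,n,r,b,p$ allowed in Lemma 3.1. We must prove $\mathcal S(0)$, and we begin with $\mathcal S(7/2)$.

Take $F=P^b$ and $s=\lfloor r/b\rfloor-h+1$, so that $r/(2hb)\le s\le r/b$. Then $B_d(b)=F_{[d]}-F^d$, and $P^{r-hb}$ is $F^{s-1}$ times a probability measure. If $q=0$, Lemma 3.2 gives the required bound at once.

If $q\ge1$ we use the blocking device of Hoeffding (1963). Put $N=\lfloor n/(qb)\rfloor$; since $qb\le r\le n$, we have $N\ge n/(2qb)$. Given an ordering of the sample, cut its first $qNb$ members into $q$ groups, each of $N$ blocks of length $b$. Let $\widehat F_i$ be the empirical distribution of the block sums in group $i$. The average of $\prod_i(\widehat F_i-F)_{[c_i]}$ over all $n!$ orderings equals $U\{\prod_iA_{c_i}(b)\}$. Indeed, both are the average, over disjoint $b$-sets $I_1,\ldots,I_q$ of indices, of
$$\prod_{i=1}^q\big(\delta_{c_i\sum_{j\in I_i}Y_j}-F_{[c_i]}\big).$$
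Lemma 3.2 applies to each fixed ordering. Moreover,
$$p/(Ns)\le C\kappa^2(b/r)^2,\qquad p/N\le C\kappa^2b/r\le C\kappa b/r .$$
Minkowski's inequality now gives $\mathcal S(7/2)$.

The loss $7/2$ is the same for all words. This allows it to be removed by a doubling argument, of the kind behind Marchaud's (1927) inequality for moduli of smoothness. Factorizing differences of squares,
$$A_c(2b)=A_c(b)\{2P^{cb}+2B_c(b)+A_c(b)\},\qquad B_d(2b)=B_d(b)\{2P^{db}+B_d(b)\}.$$
Consequently, if $2hb\le r$,
$$T_w(2b)=2^\ell T_w(b)+\sum_{w'}e_{w'}T_{w'}(b). \tag{3.2}$$
The sum is finite, and its words and coefficients depend only on $w$. Each $w'$ satisfies $\ell'\ge\ell+1$, $q'\ge q$ and $h'\le2h$.

Assume $\mathcal S(\gamma)$, where $\gamma>0$ and $\gamma\ne1$. Put $\phi(b)=\kappa^{-q}(r/b)^\ell\|T_w(b)\|_p$. Applying $\mathcal S(\gamma)$ to each $w'$ in (3.2), and recalling that $\kappa\le1$, we get
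$$\phi(b)\le\phi(2b)+C(r/b)^{\gamma-1}\qquad(2hb\le r).$$
Iterate until the argument of $\phi$ lies in $(r/(2h),r/h]$. In that range $\phi\le C$, by $\mathcal S(\gamma)$. Summing the geometric series gives $\phi(b)\le C(r/b)^{\gamma-1}$ if $\gamma>1$, and $\phi(b)\le C$ if $\gamma<1$. Since $w$ was arbitrary,
$$\mathcal S(7/2)\Rightarrow\mathcal S(5/2)\Rightarrow\mathcal S(3/2)\Rightarrow\mathcal S(1/2)\Rightarrow\mathcal S(0).$$

*Step (c). Proof of Lemma 3.2.*

We need two further lemmas, proved in Steps (d) and (e).

**Lemma 3.3.** *Let $q,u\ge0$ and $\xi=\prod_{i\le q}(\delta_{c_iS_i}-\delta_{c_iS_i'})$, where the $S_i$ and $S_i'$ are independent with law $F$. Then $E\|\xi\Gamma\|^2\le Cs^{5-q-2u}$.*

**Lemma 3.4.** *Let $q\ge1$. For $\mathbf l\in\{1,\ldots,N\}^q$ let $g_{\mathbf l}$ be nonrandom signed measures with $\|g_{\mathbf l}\|_{TV}\le D$, and put $\sigma^2=N^{-q}\sum\|g_{\mathbf l}\|^2$. Let the $\epsilon_{il}$ be independent symmetric signs. Then for $p\ge4$ and $0<\tau\le1$,*
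$$\Big\|N^{-q/2}\sum_{\mathbf l}\epsilon_{1l_1}\cdots\epsilon_{ql_q}g_{\mathbf l}\Big\|_p\le Cp^{q/2}\tau^{-2/p}(\sigma+\tau),$$
*where $C$ depends only on $q$ and $D$.*

For $q=0$, Lemma 3.2 follows from Lemma 3.3. Let $q\ge1$. Increasing $p$ by a bounded factor, we may assume it is an even integer not less than $\max(4,q+2u)$.

Let $S_{i1},\ldots,S_{iN}$ be the $i$th sample, and let the $S_{il}'$ be independent copies. By Jensen's inequality, it is enough to prove the bound with $\widehat F_i-F$ replaced by $N^{-1}\sum_l(\delta_{S_{il}}-\delta_{S_{il}'})$. Multiplying these summands by independent signs $\epsilon_{il}$ does not change their joint law. So we may apply Lemma 3.4, conditionally on the samples, with
$$g_{\mathbf l}=\Gamma\prod_{i=1}^q(\delta_{c_iS_{il_i}}-\delta_{c_iS'_{il_i}}),\qquad D=2^{q+u},\qquad\tau=s^{-(q/2)-u}.$$
As $\tau^{-2/p}\le s$, the left-hand side in Lemma 3.2 is at most
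$$C(p/N)^{q/2}s\,\{(E\sigma^p)^{1/p}+\tau\}. \tag{3.3}$$

Expand $E(\sum_{\mathbf l}\|g_{\mathbf l}\|^2)^{p/2}$ as a sum of expectations of products of $p/2$ factors. Let $\mathbf l$ index the last factor. Call its coordinate $i$ *new* if the pair $(S_{il_i},S'_{il_i})$ occurs in no earlier factor. Each coordinate that is not new contributes to $g_{\mathbf l}$ a measure of total variation at most 2, which may be deleted at the cost of a constant. Suppose there are $f$ new coordinates. By Lemma 3.3, the conditional expectation of the last factor, given the variables in the earlier ones, is at most $Cs^{5-2u-f}$.

Each coordinate has at most $N$ new values and at most $p$ others. Summing over the last index therefore gives at most $Cs^{5-2u}(Ns^{-1}+p)^q$. Repeating the argument for the remaining factors, we obtain
$$(E\sigma^p)^{2/p}\le Cs^{5-2u}(s^{-1}+pN^{-1})^q .$$
The same bound holds for $\tau^2$. Substitution into (3.3) proves Lemma 3.2.

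*Step (d). Proof of Lemma 3.3.*

We reduce first to a finite population, then to a population of integers, and finally use Fourier inversion.

Take further independent variables $V_{ji}$, $V_j$, $V_j'$ with law $F$, and put
$$\nu=\prod_{j=1}^u\Big(d_j^{-1}\sum_{i=1}^{d_j}\delta_{d_jV_{ji}}-\delta_{V_{j1}+\cdots+V_{jd_j}}\Big)\prod_{j=1}^{s-1}\tfrac12(\delta_{V_j}+\delta_{V_j'}).$$
Then $E\nu=\Gamma$. Let $E_\nu$ denote expectation over $\nu$ alone, and let $\nu'$ be an independent copy of $\nu$. By Jensen's inequality,
$$E\|\xi\Gamma\|^2\le J(F)\equiv E\big\{(E_\nu\|\xi\nu\|)^2\big\}=E\big(\|\xi\nu\|\,\|\xi\nu'\|\big).$$

Thus $J(F)$ is the mean of a nonnegative function of $v\le Cs$ independent variables with law $F$. Draw $M=v^2+1$ such variables, with empirical distribution $F_M$. The average of the function over $v$-tuples with distinct indices has mean $J(F)$. Its average over all $v$-tuples is $J(F_M)$. Since $(M)_v\ge M^v/2$, it follows that $J(F)\le2EJ(F_M)$. It therefore suffices to bound $J(F)$ when $F=M^{-1}\sum_{i\le M}\delta_{y_i}$, for an arbitrary $y\in\mathbb R^M$.

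Put $K=h+s$. For such an $F$ we can write $\xi\nu=\sum_e\lambda_e\delta_{e\cdot y}$, where $e$ ranges over vectors of nonnegative integers with sum at most $K$. The coefficients $\lambda_e$ depend only on which indices were drawn. Hence $\|\xi\nu\|$ depends on $y$ only through the signs of $e\cdot y$ for $e\in\{-K,\ldots,K\}^M$.

These signs can be reproduced by an integer vector of controlled size. The argument is the classical one for weights of threshold functions (Muroga, Toda and Takasu (1961)). Consider the polyhedron of $x\in\mathbb R^M$ such that, for all $e\in\{-K,\ldots,K\}^M$,
$$e\cdot x\ge1\ \text{ if } e\cdot y>0,\qquad e\cdot x=0\ \text{ if } e\cdot y=0 .$$
It contains a large multiple of $y$. It contains no line, because each coordinate is bounded on at least one side. So it has a vertex. The vertex solves a nonsingular $M\times M$ system with integer coefficients bounded by $K$, and with right-hand sides 0 or 1. Multiply it by the absolute value of the determinant. By Cramer's rule the result is an integer vector, with entries bounded by $M!K^M$, that gives the same signs as $y$.

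Replacing $y$ by this vector leaves $J(F)$ unchanged. We may thus assume that $\xi\nu$ is always supported on the integers in $[-L,L]$, where $L=M!K^{M+1}$.

Let a tilde denote the Fourier–Stieltjes transform. For $|t|\le\pi$, a sum of $e^{-ijt}$ over consecutive integers $j\in[-L,L]$ has modulus at most $\min(2L+1,\pi/|t|)$. Fourier inversion gives
$$\|\xi\nu\|\le\int_{-\pi}^\pi|\tilde\xi(t)\tilde\nu(t)|\,\omega(t)\,dt,\qquad \omega(t)=\frac1{2\pi}\min(2L+1,\pi/|t|). \tag{3.4}$$
As $M\le Cs^2$ and $K\le Cs$, we have $\int\omega=1+\log(2L+1)\le Cs^{5/2}$.

Fix $t$, and put $\theta=1-|\tilde F(t)|^2$. Let $z_1,z_2,\ldots$ be independent copies of $e^{itV}$, where $V$ has law $F$. Then $E|z_1-z_2|^2=2\theta$, so that
$$E|z_1^c-z_2^c|^2\le2c^2\theta,\qquad E\,\tfrac12|z_1+z_2|\le(1-\tfrac12\theta)^{1/2}\le e^{-\theta/4}.$$
Write $z_j=z_1e^{i\varphi_j}$ with $|\varphi_j|\le\pi$. The Taylor expansions of $d^{-1}\sum_{j\le d}e^{id\varphi_j}$ and $\exp(i\sum_{j\le d}\varphi_j)$ have the same constant and linear terms. Hence
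$$\Big|d^{-1}\sum_{j\le d}z_j^d-\prod_{j\le d}z_j\Big|\le d\sum_{j\le d}\varphi_j^2\le\frac{\pi^2d}4\sum_{j\le d}|z_j-z_1|^2,$$
and the right-hand side has mean at most $C\theta$.

By independence, $E|\tilde\xi(t)|^2\le C\theta^q$ and $E|\tilde\nu(t)|\le C\theta^ue^{-s\theta/4}$. Applying Minkowski's inequality to (3.4), we conclude that
$$J(F)^{1/2}\le Cs^{5/2}\sup_{0\le\theta\le1}\theta^{(q/2)+u}e^{-s\theta/4}\le Cs^{(5-q-2u)/2}.$$

*Step (e). Proof of Lemma 3.4.*

This is a standard chaining argument for Rademacher chaos; compare de la Peña and Giné (1999, Chapter 5). For an array $a=(a_{\mathbf l})$ with Euclidean norm $|a|$, put $Z(a)=\sum\epsilon_{1l_1}\cdots\epsilon_{ql_q}a_{\mathbf l}$. Applying the inequalities of Khintchine and Minkowski $q$ times gives
$$\{E|Z(a)|^p\}^{1/p}\le p^{q/2}|a|.$$

Let $g(x)$ be the array with entries $N^{-q/2}g_{\mathbf l}(-\infty,x]$, and let $\mathcal G=\{g(x):x\in\mathbb R\}$. We must bound $\sup_{\mathcal G}|Z|$. Let $\Lambda$ be the average of the variation measures of the $g_{\mathbf l}$; its mass is at most $D$. We have
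$$|g(x)|\le\sigma,\qquad |g(x')-g(x)|^2\le D\,\Lambda(x,x']\quad(x<x').$$
Put $\tau_j=2^{-j}\tau$, and divide the range of $\Lambda(-\infty,x]$ into intervals of length $\tau_j^2/D$. This shows that $\mathcal G$ contains a $\tau_j$-net $\mathcal G_j$ with at most $C\tau_j^{-2}$ points.

Each point of $\mathcal G_j$ is within $2\tau_j$ of a point of $\mathcal G_{j-1}$. Also $\max_{\mathcal G_j}|Z|\to\sup_{\mathcal G}|Z|$, since $Z$ is linear. The $L^p$ norm of a maximum of $Q$ variables is at most $Q^{1/p}$ times the largest of their $L^p$ norms. Therefore
$$\Big(E\sup_{\mathcal G}|Z|^p\Big)^{1/p}\le Cp^{q/2}\Big(\tau^{-2/p}\sigma+\sum_{j\ge1}\tau_j^{1-(2/p)}\Big).$$
Since $p\ge4$, the series is at most $C\tau^{1-(2/p)}$. This proves Lemma 3.4, and completes the proof of Theorems 2.1 and 2.2.

**Proof of Theorem 2.3.** Constants may now depend on $P$. Translating $P$ does not change $\|R_k\|$, so we take $\mu=0$. Put $j=k+1$, let $\widehat\psi$ be the empirical characteristic function, and define
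$$\zeta(t)=(mn)^{1/2}\{\widehat\psi(t/m^{1/\alpha})-\psi(t/m^{1/\alpha})\},\qquad1\le t\le2.$$
This is a sum of independent centred variables, each bounded by $2\rho^{1/2}\le2$. Its variance is $m\{1-|\psi(t/m^{1/\alpha})|^2\}$, which is bounded and tends to $2at^\alpha$ as $m\to\infty$. By Rosenthal's inequality, each moment of $|\zeta(t)|$ is bounded uniformly in $t$ and $m\le n$. Hölder's inequality then shows that $E|\zeta(1)|^j\ge c_1>0$ for all large $m$ and all $n\ge m$.

Since $|1-\psi(t)|\le C|t|^\alpha$ for all real $t$,
$$E|\zeta(t)-\zeta(1)|^2\le2m\,|1-\psi\{(t-1)/m^{1/\alpha}\}|\le C|t-1|^\alpha.$$
By the Cauchy–Schwarz inequality and the moment bounds, $E|\zeta(t)^j-\zeta(1)^j|\le C|t-1|^{\alpha/2}$. Furthermore, $\psi(t/m^{1/\alpha})^{m-j}\to\exp(-at^\alpha)$ uniformly on $[1,2]$. So we may fix an infinitely differentiable probability density $f$, supported on a sufficiently short interval $[1,1+\epsilon]$, such that
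$$I\equiv\int f(t)\,\zeta(t)^j\,\psi(t/m^{1/\alpha})^{m-j}\,dt$$
satisfies $E|I|\ge\frac12c_1e^{-a}$ for all large $m$ and all $n\ge m$.

The function $\chi(x)=\int f(t)e^{itx}dt$ and its derivative decrease rapidly. Fubini's theorem and integration by parts give
$$\binom mj(mn)^{-j/2}|I|=\Big|\int\chi(x/m^{1/\alpha})\,L_j(dx)\Big|\le\|L_j\|\int|\chi'| .$$
Hence $E\|L_{k+1}\|\ge c_2\rho^{(k+1)/2}$ for large $m$, where $c_2>0$. Finally $R_k=L_{k+1}+R_{k+1}$, so by Theorem 2.2,
$$E\|R_k\|\ge(c_2-C_{k+1}\rho^{1/2})\,\rho^{(k+1)/2}.$$
The theorem follows on taking $\rho$ small.
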